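# Which covariance interpolants are limits of Itakura-Saito interpolants?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A spectral estimator based on covariance matching is specified by a distance and a prior. We ask which other distances can be imitated by keeping the Itakura-Saito distance and changing only the prior. We consider scalar processes, at least two covariances, priors that do not depend on the data, and weak convergence of the estimates. Among estimators whose value at each frequency is a decreasing analytic function of the Lagrange multiplier, the attainable ones are exactly those for which this function is a Stieltjes function. The Kullback-Leibler estimator is attainable, whereas the Hellinger estimator already fails on three covariance sequences.**

**We also determine the cost of imitating a Kullback-Leibler estimator with a continuous, positive, nonconstant prior on a compact set of data with nonempty interior. For large $N$ and small $\varepsilon$, the least degree of a rational Itakura-Saito prior that reproduces the first $N$ covariances to $\ell_2$ accuracy $\varepsilon$ is of exact order $(N+\log(1/\varepsilon))\log^2(1/\varepsilon)$.**

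## I. Introduction

A finite covariance sequence is usually extended to a power spectrum by minimizing a distance to a prior $\Psi$. Enqvist and Karlsson [1] study the Itakura-Saito distance, which goes back in this role to Shore [2]. They close their paper by listing the minimizers for the Kullback-Leibler [3], [4], Hellinger [5] and Itakura-Saito distances,

$$\Phi_{\rm KL}=\frac{\Psi}{Q},\qquad \Phi_{\rm H}=\frac{\Psi}{(1+Q)^2},\qquad \Phi_{\rm IS}=\frac{\Psi}{1+Q\Psi},$$

where the multiplier $Q$ is a pseudo-polynomial determined by the data. They also observe that the Itakura-Saito solution changes character when the prior degenerates: scaling $\Psi$ moves it from a line spectrum to the maximum entropy spectrum.

This suggests a question. If the prior may degenerate in any way at all, can the third formula produce the other two? Since any single interpolant is its own best approximant, the question concerns estimators. One prior has to serve many covariance sequences at once.

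The Itakura-Saito theory has been extended to several channels [6], [7], and the three distances now sit inside the Alpha, Beta and Tau families [8]–[10]. The known relations between these methods are of two kinds. Their dual problems can be read as weighted fitting problems [1, Sec. V], [11], [12], and their solutions can be compared as the distance varies with the prior held fixed [8]. The Kullback-Leibler and Itakura-Saito forms are contrasted in [7, Remark 4]. We know of no earlier result in which one of these methods is obtained from another by varying the prior.

In this paper we characterize the weak limits of Itakura-Saito estimators within a class, defined in Section III, that contains the scalar estimators above. The mechanism is simple. If $1/\Psi$ is tiny on a set $X$ and huge elsewhere, then $\Phi_{\rm IS}\approx 1_X/Q$, and a fine comb $X$ can have any local density between zero and one. This produces $\Phi_{\rm KL}$. More general combs produce sums of terms $a/(t+Q)$, and we prove that nothing else in the class can occur. The obstacle is that the multipliers of different priors are not related beforehand. We show that convergence forces them to agree up to a scale and a shift.

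We then find, up to constant factors, the degree that a rational prior needs in order to imitate the Kullback-Leibler method. For a fixed and sufficiently large number of lags it is $\log^3(1/\varepsilon)$. The comb must have about $\log(1/\varepsilon)$ teeth, and each tooth costs degree $\log^2(1/\varepsilon)$.

Several ingredients are borrowed. Sums of Itakura-Saito spectra with a common multiplier occur in the multi-signal method of Johnson and Shore [13], where the terms belong to different signals. That fine mixtures generate Stieltjes functions is familiar from the theory of composites [14]. Our construction combines Markov's $L$-problem of moments [15] with Newman's rational approximation [16]. The last step of the lower bound is a capacity argument in the spirit of Gonchar [17], with a logarithmic energy estimate of the kind used in [18].

Notation is fixed in Section II and the class of estimators in Section III. The limits are characterized in Section IV. The degree estimate is stated in Section V, where the upper bound is proved, and the lower bound follows in Section VI. Sections VII and VIII contain conclusions and open questions.

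## II. Background

Spectral densities are even in $\theta$, and we regard them as functions of $x=\cos\theta\in[-1,1]$. Write

$$\langle a,b\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}ab\,d\theta,\qquad \langle a\rangle=\langle a,1\rangle .$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $d\theta/2\pi$, and $|X|$ is the Lebesgue measure of a set. Let $\mathcal P_n$ be the real polynomials in $x$ of degree at most $n$, with the maximum norm $\|\cdot\|$ on $[-1,1]$. Throughout, $n\ge1$.

The covariance sequence of $\Phi$ is $\mathbf r(\Phi)=(\langle\Phi,\cos j\theta\rangle)_{j=0}^n$. A sequence $\mathbf r$ is *positive* if its Toeplitz matrix is positive definite. Densities converge *weakly* if their integrals against every continuous function converge. For nonnegative densities this is the same as convergence of every covariance. See [19] for the role of this topology in spectral estimation.

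An Itakura-Saito *prior* is a rational function $\Psi$ of $x$ that is positive and finite on $[-1,1]$. Its degree is its degree in $x$, and we put $w=1/\Psi$. By [1, Theorem 4.1], for each positive $\mathbf r$ the distance

$$D(\Phi,\Psi)=\left\langle \frac\Phi\Psi-\log\frac\Phi\Psi-1\right\rangle$$

has a unique minimizer subject to $\mathbf r(\Phi)=\mathbf r$, namely

$$\mathcal I_\Psi(\mathbf r)=\frac1{w+Q},\qquad Q\in\mathcal P_n,\quad w+Q>0. \tag{1}$$

Conversely, every function of the form (1) is the minimizer for its own covariances.

## III. Distances and their links

### A. Estimators defined by a link

Let $\Omega\subset[-1,1]\times\mathbb R$ be relatively open, and suppose that each section $J_x=\{q\mid (x,q)\in\Omega\}$ is a nonempty interval. A *link* is a continuous function $g:\Omega\to(0,\infty)$ that is strictly decreasing and real analytic in $q$.

Let $\mathcal U_n$ be the open convex set of $P\in\mathcal P_n$ whose graph lies in $\Omega$. Write $g(P)$ for the density $g(x,P(x))$, and put $F(P)=\mathbf r(g(P))$. For $P\neq P'$ we have $\langle g(P)-g(P'),P-P'\rangle<0$, so $F$ is injective. By invariance of domain, $F$ is a homeomorphism onto an open set $\mathcal R_n$. The estimator of the link is

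$$\mathcal E_g(F(P))=g(P).$$

It minimizes the separable criterion $\langle f(x,\Phi)\rangle$ under the covariance constraints, where $-\partial f/\partial\Phi$ is the inverse function of $g(x,\cdot)$.

Let $p$ be a continuous positive prior. The Kullback-Leibler and Hellinger links are $p/q$ and $p/(1+q)^2$. The Alpha, Beta and Tau divergences with parameter $1-1/\nu$ have the links [12]

$$p\,(1+q/\nu)^{-\nu},\qquad (p^{-1/\nu}+q/\nu)^{-\nu},\qquad p\,(1+pq/\nu)^{-\nu}, \tag{2}$$

defined where the bracket is positive. The parameter value $1$ gives links that are exponential in $q$.

### B. Stieltjes functions

A function $f$ is a *Stieltjes function* on an open interval $J$ if

$$f(q)=b+\int\frac{d\mu(t)}{t+q},\qquad q\in J, \tag{3}$$

where $b\geq0$ and $\mu$ is a nonnegative measure on $[-\inf J,\infty)$. If $\inf J=-\infty$, we require $\mu=0$. Up to a shift this is the usual notion [20].

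## IV. Limits of Itakura-Saito estimators

*Theorem 4.1:* Let $g$ be a link, and let $n\ge1$ be such that $\mathcal R_n$ is nonempty. The following are equivalent.

(a) There are priors $\Psi_k$ such that $\mathcal I_{\Psi_k}(\mathbf r)\to\mathcal E_g(\mathbf r)$ weakly for all $\mathbf r$ in some nonempty open subset of $\mathcal R_n$.

(b) For every $x$, the function $g(x,\cdot)$ is a Stieltjes function on $J_x$.

(c) There is a single sequence of all-pole priors for which this convergence holds for every order $n'\geq1$ and every $\mathbf r\in\mathcal R_{n'}$. Each covariance converges uniformly on compact sets of data.

*Remark 4.1:* The weak topology is what makes the question nontrivial. By (1), $1/\mathcal I_\Psi(\mathbf r)-1/\mathcal I_\Psi(\mathbf r')\in\mathcal P_n$. This property survives convergence almost everywhere, so such limits are again of the form (1).

The proof uses three lemmas. The first two rest on the identity

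$$\frac1{w+Q'}-\frac1{w+Q}=\frac{Q-Q'}{(w+Q)(w+Q')}, \tag{4}$$

which shows that the sign pattern of a difference of estimates is that of a polynomial.

*Lemma 4.1:* For each $j$ there is a constant $C$, depending only on $j$ and $n$, such that
$$|\langle\mathcal I_\Psi(\mathbf r)-\mathcal I_\Psi(\mathbf r'),x^j\rangle|\le C|\mathbf r-\mathbf r'|$$
for all priors and all positive $\mathbf r,\mathbf r'$.

*Proof:* By (4), the difference $\eta$ of the two estimates changes sign at most $n$ times in $(-1,1)$. Let $\omega$ be the monic polynomial with simple zeros at these points, so that $\omega\eta$ has constant sign. Write $x^j=A\omega+B$ with $\deg B<\deg\omega$. The norms of $A$, $B$ and $\omega$ are bounded in terms of $j$ and $n$, and
$$|\langle\eta,x^j\rangle|\le\|A\|\,|\langle\eta,\omega\rangle|+|\langle\eta,B\rangle|\le C|\mathbf r-\mathbf r'|. \qquad\blacksquare$$

Call $P_0,P_1,P_2\in\mathcal U_n$ a *triangle* if they are not collinear and each difference $P_i-P_j$, $i\neq j$, has $n$ simple zeros in $(-1,1)$. Given priors $\Psi_k$, let $Q_k(P)$ be the multiplier in (1) for the data $F(P)$. Put

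$$c_k=\frac{\|Q_k(P_1)-Q_k(P_0)\|}{\|P_1-P_0\|},\qquad v_k=\frac{w_k+Q_k(P_0)}{c_k}-P_0,$$

$$G_k(P)=P_0+\frac{Q_k(P)-Q_k(P_0)}{c_k}.$$

These quantities do not involve $P_2$. They satisfy $c_kv_k-w_k\in\mathcal P_n$ and

$$\mathcal I_{\Psi_k}(F(P))=\frac1{c_k\,(v_k+G_k(P))}. \tag{5}$$

*Lemma 4.2:* If $\mathcal I_{\Psi_k}(F(P_i))\to g(P_i)$ weakly at the three vertices of a triangle, then $G_k(P_i)\to P_i$ for $i=0,1,2$.

*Proof:* Fix $i\ne j$, and let $S$ be a limit point of the unit vectors in the direction of $Q_k(P_i)-Q_k(P_j)$. Passing to the weak limit in (4) gives $S\cdot(g(P_j)-g(P_i))\ge0$. Since $g$ is strictly decreasing, $S\cdot(P_i-P_j)\ge0$ on $[-1,1]$. Hence $S$ vanishes at the $n$ zeros of $P_i-P_j$ and is a positive multiple of it. Thus

$$Q_k(P_i)-Q_k(P_j)=c_k^{ij}\,(P_i-P_j+o(1)),$$

where $c_k^{ij}>0$ is the ratio of the norms and $c_k^{10}=c_k$. Adding around the triangle,

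$$c_k^{10}(P_1-P_0+o(1))=c_k^{12}(P_1-P_2+o(1))+c_k^{20}(P_2-P_0+o(1)).$$

Divide by the sum of the three coefficients. As $P_1-P_2$ and $P_2-P_0$ are linearly independent, each normalized coefficient tends to $1/3$. Therefore $c_k^{20}/c_k\to1$, and the claim follows. ■

*Lemma 4.3:* Suppose that (a) holds on the open set $\mathcal O$. Then $P_0$, $P_1$, a polynomial $P_*$ and $\delta>0$ can be chosen so that:

(i) $F(P)\in\mathcal O$ and $G_k(P)\to P$ whenever $\|P-P_*\|\le3\delta$;

(ii) $v_k+P_*>2\delta$ for large $k$, and for $\|P-P_*\|\le2\delta$,
$$\Phi_k^P:=\frac1{c_k(v_k+P)}\to g(P)\quad\text{weakly}.$$

*Proof:* Polynomials with $n$ simple zeros in $(-1,1)$ form an open cone in $\mathcal P_n$. Choose $P_0,P_1$ in a ball contained in $F^{-1}(\mathcal O)$, with their difference in this cone. Every $P$ that is near their midpoint and off their line completes a triangle. Such points contain a ball, so (i) follows from Lemma 4.2.

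If $\|P-P_*\|\leq2\delta$ and $0<\tau\le\delta$, then $G_k(P-\tau)\le P\le G_k(P+\tau)$ for large $k$. By (5), $v_k+P>0$ and
$$\mathcal I_{\Psi_k}(F(P+\tau))\le\Phi_k^P\le\mathcal I_{\Psi_k}(F(P-\tau)).$$
Letting $k\to\infty$ and then $\tau\to0$ gives the convergence. The choice $P=P_*-2\delta$ gives the inequality in (ii). ■

*Proof of Theorem 4.1:* Clearly (c) implies (a).

Assume (a), and let $h\ge0$ be continuous. With $t=v_k+P_*-2\delta>0$ as the variable of integration,

$$\langle\Phi_k^{P_*+s},h\rangle=\int_{[0,\infty]}\frac{t+2\delta}{t+2\delta+s}\,d\mu_k(t),\qquad |s|<2\delta,$$

where $\mu_k\geq0$ has mass $\langle\Phi_k^{P_*},h\rangle$. The masses are bounded and the kernel is continuous on the compact set $[0,\infty]$. So the limit $\langle g(P_*+s),h\rangle$ has a representation of the same form.

Now let $h$ concentrate at a point $x$, with $\langle h\rangle=1$, and repeat the compactness argument. We find that $g(x,\cdot)$ agrees near $P_*(x)$ with a function of the form (3). Here $\mu\ne0$, because $g$ is strictly decreasing.

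Put $a=-\min\operatorname{supp}\mu$. By analyticity the two functions agree on $J_x\cap(a,\infty)$. If $a\in J_x$, then (3) continues analytically through $a$ with real values. The Stieltjes inversion formula would then make $\mu$ vanish near $-a$, which is impossible. So $J_x\subset(a,\infty)$, and (b) holds.

Assume (b). Take increasing compact sets $\Omega_k\subset\Omega$ such that every compact subset of $\Omega$ lies in one of them. Let $\mathcal Q_k$ be the compact set of $P\in\mathcal P_k$ whose graph lies in $\Omega_k$. Fix $k$.

On a compact subinterval of $J_x$, the function (3) is a uniform limit of finite sums $\sum_i a_i/(t_i+q)$ with $a_i>0$ and $t_i+q>0$. The constant $b$ is covered because it is the limit of $bt/(t+q)$ as $t\to\infty$. By continuity and compactness, $[-1,1]$ splits into finitely many intervals with the following property. Over each interval, one such sum is within $1/k$ of $g$ on $\Omega_k$, and its denominators are bounded away from zero there. Choose $c>0$ so that $c\sum_i a_i<1$ for all these sums.

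Divide the intervals into short cells. In each cell let $w=ct_i$ on a subinterval of relative $\theta$-measure $ca_i$, for each $i$, and give $w$ a large value on the remainder. Then $w+cP$ has a positive lower bound, uniformly for $P\in\mathcal Q_k$. Since $\mathcal Q_k$ is equicontinuous, short enough cells and a large enough value give

$$\left|\left\langle\frac1{w+cP}-g(P),x^j\right\rangle\right|<\frac2k,\qquad j\le k,\quad P\in\mathcal Q_k. \tag{6}$$

Replace the step function $w$ by a polynomial majorant so close in $L_1$ that (6) holds with $3/k$. Put $\Psi_k=1/(w+C_k)$, where the constant $C_k$ makes the denominator positive.

Let $P\in\mathcal U_{n'}$, so that $P\in\mathcal Q_k$ for large $k$. The densities $1/(w+cP)$ converge weakly to $g(P)$. They have the form (1) with multiplier $cP-C_k$, so they equal $\mathcal I_{\Psi_k}(\mathbf r_k)$ for some $\mathbf r_k\to F(P)$. Lemma 4.1 allows us to replace $\mathbf r_k$ by $F(P)$. It also gives equicontinuity in the data, and hence locally uniform convergence. ■

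*Corollary 4.1:* The Alpha, Beta and Tau estimators, on the data sets $\mathcal R_n$ of their links, are limits of Itakura-Saito estimators if and only if their parameter is at most zero. In particular the Kullback-Leibler estimator is such a limit, and the Hellinger estimator is not.

*Proof:* A nonpositive parameter means $0<\nu\le1$ in (2). The function $1/q$ is a Stieltjes function, and for $0<\nu<1$,
$$q^{-\nu}=\frac{\sin\pi\nu}{\pi}\int_0^\infty\frac{t^{-\nu}\,dt}{t+q}.$$
A nonconstant function (3) on a half-line satisfies $\liminf_{q\to\infty}qf(q)>0$, which excludes $\nu>1$. For $\nu<0$ and for the exponential links, $J_x$ is unbounded below. ■

*Corollary 4.2:* An Itakura-Saito estimator is a weak limit of Kullback-Leibler estimators on all positive data only if it is the maximum entropy estimator.

*Proof:* Kullback-Leibler estimators, and hence their limits, are homogeneous of degree one in $\mathbf r$. By (1), the relation $\mathcal I_\Psi(2\mathbf r)=2\mathcal I_\Psi(\mathbf r)$ forces $w\in\mathcal P_n$. Every estimate is then all-pole of order at most $n$. ■

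The Hellinger estimator fails even if the prior may be tailored to three known data points. Note that every nonempty open subset of $\mathcal U_n$ contains triangles.

*Proposition 4.1:* Suppose that $1/g$ is strictly convex in $q$, as it is for the Hellinger link. Then no sequence of priors satisfies $\mathcal I_{\Psi_k}(F(P_i))\to g(P_i)$ weakly at all three vertices of a triangle.

*Proof:* Suppose that one does, and denote the estimates by $\Phi_{i,k}$. After relabelling, $P_2=(1-t)P_0+tP_1$ on some interval, with a continuous function $0<t<1$. By Lemma 4.2, on a compact subinterval the $G_k(P_i)$ satisfy the same relation with functions $t_k\to t$ uniformly.

Let $H_t(a,b)=((1-t)/a+t/b)^{-1}$. By (5), $\Phi_{2,k}=H_{t_k}(\Phi_{0,k},\Phi_{1,k})$. The function $H_{t_k}$ is concave and homogeneous, so it lies below its tangent plane at $(g(P_0),g(P_1))$. This linear inequality passes to the weak limit and gives $g(P_2)\le H_t(g(P_0),g(P_1))$. That contradicts the strict convexity of $1/g$. ■

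## V. The degree of the prior

Let $\mathcal E_{\rm KL}$ be the estimator of the link $p/q$. For rational $p$ it is defined for all positive data [3], [8]. Let $\Pi_N$ be the orthogonal projection onto trigonometric polynomials of degree at most $N$. For a set $\mathcal K\subset\mathcal R_n$, let $m(N,\varepsilon)$ be the least degree of a prior $\Psi$ such that

$$\big\|\Pi_N\big(\mathcal I_\Psi(\mathbf r)-\mathcal E_{\rm KL}(\mathbf r)\big)\big\|_2\le\varepsilon\qquad\text{for all }\mathbf r\in\mathcal K. \tag{7}$$

The left side is the $\ell_2$ error in the covariances of lags $-N,\dots,N$. From now on, $L=\log(1/\varepsilon)$.

*Theorem 5.1:* Let $n\geq1$, let $p$ be continuous, positive and nonconstant, and let $\mathcal K\subset\mathcal R_n$ be compact with nonempty interior. There are $N_0$, $\varepsilon_0>0$ and $C$, depending only on $n$, $p$ and $\mathcal K$, such that

$$C^{-1}(N+L)L^2\le m(N,\varepsilon)\le C(N+L)L^2$$

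for all $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$.

*Remark 5.1:* For constant $p$ the estimator is the maximum entropy one, and $m=0$. For any other $p$ the order of $m$ is the same, however smooth or rough $p$ is.

*Proof of the upper bound:* Take $N\ge n$. Scaling $p$ does not change $\mathcal E_{\rm KL}$, so assume that $p\le1/2$. Let $\mathcal Q$ be a compact neighbourhood of $F^{-1}(\mathcal K)$ consisting of positive polynomials.

The functions $1/P$, $P\in\mathcal Q$, are analytic and bounded in a fixed neighbourhood of $[-1,1]$. Hence they are within $O(\varepsilon)$ of polynomials of degree $\lceil C_1L\rceil$, for a suitable $C_1$. Put $M=N+\lceil C_1L\rceil$.

*The comb.* The function $\Gamma(\zeta)=\frac12+\frac2\pi\arctan\zeta$ maps the unit disc conformally onto the strip $0<\operatorname{Re}\Gamma<1$. Its real part is $1$ on the right half of the circle and $0$ on the left half.

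Let $H$ be analytic in the disc, with $H(0)$ real and $\operatorname{Re}H$ equal to the Poisson integral of $p$. Then $\Gamma^{-1}\circ H$ maps the disc into itself and has real Taylor coefficients. The Schur algorithm gives a real Blaschke product $B$ of degree at most $M+1$ with the same Taylor coefficients up to order $M$ [21, Ch. I].

On the circle, $\tau=\operatorname{Re}B=(B+1/B)/2$ is a rational function of $x$ of degree at most $M+1$. The boundary function of $\operatorname{Re}\Gamma\circ B$ is $\chi=1_{\{\tau>0\}}$. Hence $\Pi_M\chi=\Pi_Mp$, and by the choice of $M$,

$$\|\Pi_N((\chi-p)/P)\|_2=O(\varepsilon),\qquad P\in\mathcal Q. \tag{8}$$

The map $B$ carries $d\theta/2\pi$ to the Poisson measure of the point $B(0)=\Gamma^{-1}(\langle p\rangle)$, which does not depend on $M$. Therefore $|\{|\tau|\le\kappa\}|=O(\kappa)$, uniformly in $M$.

*The edges.* Let $d=\lceil4L^2\rceil$, $\kappa=e^{-\sqrt d}\le\varepsilon^2$, and
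$$a(t)=\prod_{j=0}^{d-1}\big(t+e^{-j/\sqrt d}\big).$$
Newman [16] proved that $|a(-t)/a(t)|\le\kappa$ for $\kappa\le t\le1$ when $d$ is large. Define

$$w=\frac{a(-\tau)^2+\kappa^2a(\tau)^2}{a(\tau)^2+\kappa^2a(-\tau)^2},\qquad\Psi=1/w.$$

This is a prior of degree at most $2d(M+1)=O((N+L)L^2)$. We have $w\le2\kappa^2$ where $\tau\ge\kappa$, and $1/w\le2\kappa^2$ where $\tau\le-\kappa$. On the remaining set, of measure $O(\kappa)$, the function $1/(w+P)$ is bounded. So $\|1/(w+P)-\chi/P\|_2=O(\varepsilon)$, and (8) gives

$$\left\|\Pi_N\left(\frac1{w+P}-\frac pP\right)\right\|_2=O(\varepsilon),\qquad P\in\mathcal Q. \tag{9}$$

*The multiplier.* Let $\mathbf r=F(P_0)\in\mathcal K$. Its multiplier $Q$ in (1) minimizes the convex function $\langle p/P_0,P\rangle-\langle\log(w+P)\rangle$. By (9), the derivative of this function at $P\in\mathcal Q$ in the direction $P-P_0$ is

$$\left\langle\frac p{P_0P},(P-P_0)^2\right\rangle+O(\varepsilon\|P-P_0\|).$$

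This is positive on the sphere $\|P-P_0\|=C_2\varepsilon$, if $C_2$ is large and $\varepsilon$ is small. Hence $\|Q-P_0\|\le C_2\varepsilon$, and $\mathcal I_\Psi(\mathbf r)$ is uniformly within $O(\varepsilon)$ of $1/(w+P_0)$. By (9) the error in (7) is $O(\varepsilon)$. Replacing $\varepsilon$ by a fixed multiple of it completes the proof. ■

## VI. Proof of the lower bound

We show that every accurate prior is a comb with many sharp teeth. The following lemma measures the cost of one tooth.

*Lemma 6.1:* Let an interval $\Delta$ be partitioned into measurable sets $X,Y,Z$. Suppose that $|X|\ge a$, $|\Delta\setminus X|\ge a$ and $|Z|\le b$, where $a>16b>0$. Then

$$\int_X\int_Y\frac{ds\,dt}{(s-t)^2}\ge\frac14\log\frac a{16b}.$$

*Proof:* Let $16b\le h\le a$. We first show that the pairs in $X\times(\Delta\setminus X)$ at distance at most $h$ have measure at least $h^2/4$.

This is clear if $X$ fills exactly half of some subinterval of length $h$. Otherwise, by continuity, one of the two sets fills less than half of every such subinterval. Each of its points then has a measure of at least $h/2$ of the other set within distance $h$. This gives a total of at least $ah/2\geq h^2/2$.

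The pairs that involve $Z$ have measure at most $2bh\le h^2/8$. So a measure of at least $h^2/8$ remains in $X\times Y$. Now use $(s-t)^{-2}=\int_{|s-t|}^\infty2h^{-3}dh$. ■

Suppose that the lower bound in Theorem 5.1 fails. Then there are $N_k\to\infty$, $\varepsilon_k\to0$ and priors $\Psi_k$ satisfying (7), with degrees

$$m_k=o\big((N_k+L_k)L_k^2\big). \tag{10}$$

The estimates converge weakly on $\mathcal K$, so Lemma 4.3 applies with $\mathcal O$ the interior of $\mathcal K$. Below, $k$ is large and mostly omitted from the notation, and all constants are independent of $k$.

We use the following form of Landau's inequality. If $f=O(\beta)$ on a ball, with $\beta\leq1$ and bounded second derivatives, then $\nabla f=O(\beta^{1/2})$ on a smaller ball.

### A. The multipliers are almost affine

For complex $P$ with $\|P-P_*\|<\delta$, Lemma 4.3 gives $|\Phi_k^P|\le2\Phi_k^{P_*}$. So each covariance of $\Phi_k^P$ is holomorphic in $P$ and bounded uniformly in $k$. By Vitali's theorem it converges together with all its derivatives.

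In particular $F_k(P):=\mathbf r(\Phi_k^P)$ tends to $F(P)$ in $C^\infty$ near $P_*$. The derivative of $F$ is minus a Gram matrix, so it is invertible. Moreover, $F_k$ is injective and $F_k\circ G_k=F$. By the inverse function theorem, $G_k$ tends to the identity in $C^\infty$ on a fixed ball around $P_*$. We shall shrink this ball finitely many times.

For $j=n+1,n+2$, regard the lag $j$ covariances of $\mathcal E_{\rm KL}(\mathbf r)$ and $\mathcal I_\Psi(\mathbf r)$ as functions of $\mathbf r$. They differ by $O(\varepsilon)$ and have bounded second derivatives. So their gradients differ by $O(\varepsilon^{1/2})$.

To identify these gradients at $\mathbf r=F(P)$, put

$$\sigma=\frac p{P^2},\qquad\tilde\sigma=\frac1{c\,(v+G(P))^2}.$$

A variation $S\in\mathcal P_n$ of $P$ changes the Kullback-Leibler estimate by $-\sigma S$. Hence its gradient consists of the cosine coefficients of the orthogonal projection of $\cos j\theta$ onto $\mathcal P_n$ in $L_2(\sigma)$. The same holds for $\mathcal I_\Psi$ with $\tilde\sigma$.

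Let $A_1,A_2$ be the residuals of these projections for $\sigma$, and $\tilde A_1,\tilde A_2$ the residuals for $\tilde\sigma$. Then $\tilde A_i-A_i=O(\varepsilon^{1/2})$.

If $\pi_j$ denotes the orthogonal polynomials of $\sigma$, then $A_1$ is a multiple of $\pi_{n+1}$. The residual $A_2$ is a combination of $\pi_{n+2}$ and $\pi_{n+1}$ of degree $n+2$. Consecutive orthogonal polynomials have no common zero, so $A_1$ and $A_2$ are coprime. It follows that every $h\in\mathcal P_{2n+2}$ can be written uniquely as

$$h=A_1S_1+A_2S_2+\gamma,\qquad S_1,S_2\in\mathcal P_n,\quad \gamma=\langle\sigma,h\rangle/\langle\sigma\rangle.$$

Indeed, the dimensions agree. If $h=0$, then $\gamma=0$ and $A_1$ divides $S_2$, so $S_2=S_1=0$. By continuity, the decomposition is bounded uniformly for $P$ near $P_*$.

Since $\langle\tilde\sigma,\tilde A_iS_i\rangle=0$, we obtain

$$\langle\tilde\sigma,h\rangle=\lambda\langle\sigma,h\rangle+O(\varepsilon^{1/2}\|h\|),\qquad\lambda=\lambda(P)=\frac{\langle\tilde\sigma\rangle}{\langle\sigma\rangle}\to1.$$

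The two Gram matrices are therefore proportional up to $O(\varepsilon^{1/2})$. Differentiating $F_k\circ G=F$ gives $DG=\lambda^{-1}I+O(\varepsilon^{1/2})$.

In coordinates, $\partial_iG^j$ and $\partial_iG^i-\partial_jG^j$ are $O(\varepsilon^{1/2})$ for $i\ne j$. By Landau's inequality their gradients are $O(\varepsilon^{1/4})$. This bounds every second derivative of $G$ except $\partial_j\partial_jG^j$. Since $n\ge1$, we may pick $i\ne j$, and then
$$\partial_j\partial_jG^j=\partial_i(\partial_jG^i)+O(\varepsilon^{1/4})=O(\varepsilon^{1/4}).$$
Thus, for scalars $\mu\to1$,

$$G(P)=G(P_*)+\mu(P-P_*)+O(\varepsilon^{1/4}).$$

Replace $c$ by $c\mu$, and $v$ by $(v+G(P_*))/\mu-P_*$. We still have $cv-w\in\mathcal P_n$. Now $v+P_*\ge\delta$, and

$$\Phi_*:=\mathcal I_\Psi(F(P_*))=\frac1{c(v+P_*)},\qquad\mathcal I_\Psi(F(P))=\frac1{c\,(v+P+O(\varepsilon^{1/4}))}.$$

Fix a small ball $\mathcal B$ around $P_*$ on which $\frac12\le(v+P)/(v+P_*)\le2$. The last density differs from $1/(c(v+P))$ by $O(\varepsilon^{1/4})\Phi_*$, and it has the same covariance sequence as $p/P$. Therefore, for each fixed $h\in\mathcal P_n$,

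$$\left\langle\frac1{c(v+P)}-\frac pP,\,h\right\rangle=O(\varepsilon^{1/4}),\qquad P\in\mathcal B. \tag{11}$$

### B. The prior is a comb with sharp edges

Put

$$y=\frac v{P_*},\qquad u=\frac1{1+y}=cP_*\Phi_*.$$

Then $y>-1$ is a rational function of $x$ of degree at most $m+n$, and $\langle u\rangle=c\langle p\rangle$.

Choose distinct $s_1,s_2,s_3$ with $s_iP_*\in\mathcal B$. Taking $P=s_iP_*$ and $h=P_*$ in (11) gives
$$\langle(y+s_i)^{-1}\rangle=c\langle p\rangle/s_i+O(c\varepsilon^{1/4}).$$
Expand in partial fractions,
$$\frac{y^2}{\prod_i(y+s_i)}=\sum_i\frac{a_i}{y+s_i}.$$
Setting $y=0$ shows that $\sum_ia_i/s_i=0$, so the main terms cancel. Each $y+s_i$ is comparable to $1+y$, and we get

$$\langle u(1-u)^2\rangle=\left\langle\frac{y^2}{(1+y)^3}\right\rangle=O(c\,\varepsilon^{1/4}). \tag{12}$$

Let $\kappa=\varepsilon^{1/16}$, and partition the circle into

$$X=\{|y|\le\kappa\},\qquad Y=\{|y|\ge1/\kappa\},\qquad Z=\{\kappa<|y|<1/\kappa\}.$$

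On $Z$ we have $u(1-u)^2\ge\kappa^2/8$. Off $X$ we have $|1-u|\ge\kappa/2$. On $X$ we have $|1-u|\le2\kappa$, and in particular $|X|=O(c)$. Hence (12) gives

$$|Z|=O(c\kappa^2),\qquad\|u-1_X\|_1=O(c\kappa). \tag{13}$$

No lower bound on $c$ is assumed, so the teeth may be arbitrarily thin.

### C. The comb has many teeth

Put $\eta=u/c-p=P_*(\Phi_*-p/P_*)$, so that $\|\eta\|_1\le2\langle p\rangle$. We claim that

$$\|\Pi_M\eta\|_2\to0\quad\text{for some integers } M\ge\text{const}\cdot(N+L). \tag{14}$$

By (7), $\|\Pi_{N-n}\eta\|_2=O(\varepsilon)$. It remains to reach the order $L$.

For $P\in\mathcal B$,

$$\left|\frac1{v+P}-\frac uP\right|=\frac{|v|\,|P-P_*|}{P(v+P)(v+P_*)}\le Cu|1-u|.$$

By (12) and the Cauchy-Schwarz inequality, $\langle u|1-u|\rangle=O(c\varepsilon^{1/8})$. Together with (11), this gives $\langle\eta,1/P\rangle=O(\varepsilon^{1/8})$ on $\mathcal B$.

We propagate this estimate with the two-constants theorem [22]. In the form needed here, it says that a bounded holomorphic function that is $O(\varepsilon^\alpha)$ on a fixed segment of a fixed domain is $O(\varepsilon^{\alpha'})$ on each fixed compact subset, for some $\alpha'>0$.

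Let $P_\rho=1-2\rho x+\rho^2$. For real $|\rho|\le1/4$, the function
$$t\mapsto\left\langle\eta,\frac1{(1-t)P_*+tP_\rho}\right\rangle$$
is holomorphic and bounded in a neighbourhood of $[0,1]$. It is $O(\varepsilon^{1/8})$ on a segment $[0,t_0]$, and neither the neighbourhood nor $t_0$ depends on $\rho$. So its value at $t=1$ is bounded by a positive power of $\varepsilon$.

Apply the theorem again, in the disc $|\rho|<1/2$, to

$$(1-\rho^2)\langle\eta,1/P_\rho\rangle=\langle\eta\rangle+2\sum_{j\ge1}\langle\eta,\cos j\theta\rangle\rho^j.$$

Cauchy's estimate on $|\rho|=1/4$ gives $\langle\eta,\cos j\theta\rangle=O(4^j\varepsilon^\alpha)$ for some $\alpha>0$. Thus (14) holds with $M=\max(N-n,\lfloor\alpha L/4\rfloor)$.

By (13) and (14), $1_X/c\to p$ weakly. Since $1_X\le1$, it follows that $\liminf 1/c\ge\max p$.

As $p$ is nonconstant, we can fix $0<\zeta<\frac12\min p$ such that
$$\Theta=\{\theta\mid p\le\max p-3\zeta\}$$
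has positive measure. Let $\Delta_\theta$ be the arc of length $\ell=C_0/M$ centred at $\theta$. Let $\varphi$ be the convolution kernel that averages over these arcs.

The Jackson kernel is a nonnegative trigonometric polynomial $K$ of degree at most $M$ with $\langle K\rangle=1$ and $\langle K,|\theta|\rangle=O(1/M)$. Hence $\|\varphi-\varphi*K\|_1\le C/C_0$, with $C$ absolute, and

$$\|\varphi*\eta\|_1\le\|\Pi_M\eta\|_2+C\|\eta\|_1/C_0.$$

By (13), (14) and the continuity of $p$,

$$\left\|\frac{|X\cap\Delta_\theta|}{c\ell}-p(\cos\theta)\right\|_1\le\frac{2C\langle p\rangle}{C_0}+o(1).$$

Fix $C_0$ so large that the function inside the norm exceeds $\zeta$ in modulus only on a set of measure at most $|\Theta|/3$. By (13) and Markov's inequality, $|Z\cap\Delta_\theta|\le\kappa c\ell$ outside a set of measure $O(\kappa)$. Also $1/c\ge\max p-\zeta$ for large $k$. So on a subset of $\Theta$ of measure at least $|\Theta|/2$,

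$$|X\cap\Delta_\theta|\ge\zeta c\ell,\qquad|\Delta_\theta\setminus X|\ge\zeta c\ell,\qquad|Z\cap\Delta_\theta|\le\kappa c\ell. \tag{15}$$

### D. Energy and degree

On each arc satisfying (15), Lemma 6.1 gives the lower bound $\frac14\log(\zeta/16\kappa)\ge L/128$. Integrate over $\theta$. A pair of points lies in $\Delta_\theta$ for a set of $\theta$ of measure at most $\ell$, and chords are shorter than arcs. Therefore

$$\mathcal D:=\int_X\int_Y\frac{ds\,dt}{|e^{is}-e^{it}|^2}\ge\frac{|\Theta|\,L}{256\,\ell}=\text{const}\cdot ML. \tag{16}$$

To bound $\mathcal D$ from above, regard $y$ as a rational function of $z$ through $x=(z+z^{-1})/2$. Its degree is at most $2(m+n)$. Put $\Lambda=\log(1/\kappa)=L/16$, and let $V$ be $\log|y|/(2\Lambda)$ truncated to $[-\frac12,\frac12]$.

The function $V$ is Lipschitz on the closed disc. It equals $-\frac12$ on $X$ and $\frac12$ on $Y$. Since $y$ takes each value at most $2(m+n)$ times, a change of variables gives

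$$\int_{|z|<1}|\nabla V|^2\,dA\le\frac{2(m+n)}{4\Lambda^2}\int_{\kappa<|\xi|<1/\kappa}\frac{dA(\xi)}{|\xi|^2}=\frac{2\pi(m+n)}\Lambda.$$

Douglas' formula [22] and Dirichlet's principle give

$$\frac1{2\pi}\iint\frac{|V(e^{is})-V(e^{it})|^2}{|e^{is}-e^{it}|^2}\,ds\,dt\le\int_{|z|<1}|\nabla V|^2\,dA.$$

Hence $\mathcal D\le64\pi^2(m+n)/L$. Combining this with (16) and (14),

$$m+n\ge\text{const}\cdot(N+L)L^2.$$

This contradicts (10), and Theorem 5.1 is proved. ■

## VII. Conclusions

In the weak topology, the choice of distance and the choice of prior are not independent. Among estimators defined by a link, the Itakura-Saito method reaches exactly those with a Stieltjes link. In the Alpha family the boundary falls precisely at the Kullback-Leibler estimator, and the Hellinger estimator lies beyond it. Under the assumptions of Theorem 5.1, imitating the Kullback-Leibler estimator on a fixed, sufficiently large number of lags requires degree of exact order $\log^3(1/\varepsilon)$. Every sufficiently accurate prior is a comb, so the agreement concerns covariances and not pointwise values of the spectra.

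## VIII. Future works

The threshold $N_0$ in Theorem 5.1 comes from a compactness argument and is not explicit. Section VI-A uses only the lags $n+1$ and $n+2$ once weak convergence is known, and we do not know whether $N_0=n+2$ suffices. The order of the required degree for the links (2) with $0<\nu<1$ is also open.

Theorem 4.1 does not describe limits that have no link, such as the line spectra of [1, Sec. VI]. In the multichannel case [6], [7], the sign argument of Lemma 4.2 would need a replacement.
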